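\documentclass[letterpaper, 10 pt, journal, twoside]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}

\newcommand{\RN}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Kd}{K_{\mathrm{d}}}
\newcommand{\Kb}{K_{\mathrm{b}}}
\newcommand{\nd}{n_{\mathrm{d}}}
\newcommand{\nb}{n_{\mathrm{b}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE \bf Gradient-Based Formation Control with Heterogeneous Sensing: The Laws and Bipartite Graphs that Locally Stabilize Every Shape in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study single-integrator robots in $\RN^m$, $m\ge2$, on a connected bipartite graph. One end of each link runs a distance-based gradient law and the other end a bearing-only one, and each robot applies one fixed law of its own to all its links. For teams with at least two distance robots and at least $m$ bearing robots, we determine when every desired shape in general position is locally exponentially stable. This holds if and only if the graph is complete bipartite and the laws are \emph{matched}: the stiffness of a link is independent of its desired length and is the same for all robots of a kind. The two positive gains are arbitrary. Every other choice, including the laws previously analyzed for two and three robots, is unstable for an open set of shapes. For one matched pair on the complete bipartite graph, we also prove two non-local results, in which robots may pass through one another. With averaging gains, we bound the convergence rate and the region of attraction in terms of only the angular spread and the harmonic mean length of the links, whatever the team size. With one distance robot, linearly independent desired bearings, and a gain ratio above the number of bearing robots, convergence is global.
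\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{G}{radient} laws owe their place in formation control to the fact that they can be programmed before the formation is known. A robot is told the desired values of its own constraints and descends its own potential. If all robots control distances \cite{Krick,Sun}, or all control bearings \cite{Tron,Zhao}, and both ends of every link take part, then any infinitesimally rigid shape is stabilized without further design. Distances and bearings can also be combined, provided the two ends of a link control the same quantity \cite{Bishop}. In all these cases the team descends a common potential.

The common potential is lost when the two ends of a link behave differently. Mismatched distances distort a formation and set it in motion \cite{Mou}. Under directed distance sensing, stability depends on the desired shape, and stabilizing gains are computed from that shape as a whole \cite{Yu,Theran}.

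Chan, Jayawardhana, and Garcia de Marina \cite{Chan} asked whether gradient laws remain usable when one end of each link controls its length and the other end its bearing. Their aim was a law for each robot that does not depend on where the robot is later deployed. For the standard potentials on complete bipartite graphs, they proved almost global stability for two robots and local stability for three. They also found that a distorted, moving triangle can be attractive. Chen, Jayawardhana, and Garcia de Marina \cite{Chen} later developed a rigidity theory for such teams and gave sufficient gain conditions for merging one robot at a time into a stable formation. To our knowledge, it has remained open whether fixed gradient laws can serve all team sizes and all shapes.

We answer this question for local exponential stability. The deciding quantity is the \emph{stiffness} of a link, that is, the slope of its control term at the desired relative position. We call the laws \emph{matched} if the stiffness is one constant for the distance robots and one constant for the bearing robots. For at least two distance robots and at least $m$ bearing robots in $\RN^m$, on a connected bipartite graph with mutual sensing, Theorem~\ref{thm:main} states:
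\begin{quote}
\emph{Every shape in general position is locally exponentially stable if and only if the graph is complete bipartite and the laws are matched.}
\end{quote}
The necessity holds even if every robot has its own potential, chosen with knowledge of the graph. The laws of \cite{Chan} are not matched, and they fail already for two robots of each kind. They become matched after each term is multiplied by a suitable power of the desired length of its link. This rescaling appears in \cite{Chen}, where it serves to give the two inputs comparable magnitudes. What is new here is that it guarantees stability for every team size and is, to first order, the only choice that does.

Section~\ref{sec:prel} fixes the model. Section~\ref{sec:matched} proves stability for matched laws, also on sparse random graphs when the shape is given and well spread. Section~\ref{sec:general} proves the converse. Section~\ref{sec:region} treats the nonlinear dynamics of one matched pair: it gives a region of attraction that is uniform in the team size, and a global result for a single distance robot. Examples and conclusions follow in Sections~\ref{sec:example} and~\ref{sec:concl}. Three technical lemmas are proved in the Appendix.

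\paragraph*{Notation}
The Euclidean norm is $\norm{\cdot}$, the identity matrix is $I$, and $\mathbf 1$ is the all-ones vector. Subspaces $S_1,\dots,S_r$ are \emph{independent} if $x_k\in S_k$ and $\sum_kx_k=0$ imply that every $x_k$ is zero. Points of $\RN^m$ are in \emph{general position} if any $m+1$ or fewer of them are affinely independent.

\section{PRELIMINARIES}\label{sec:prel}

\subsection{Graph theory}
The team consists of a set $\cD$ of $\nd\ge1$ distance robots and a set $\cB$ of $\nb\ge1$ bearing robots, with $n=\nd+\nb$. Every link of the graph $\cG$ joins a robot $i\in\cD$ to a robot $j\in\cB$ and is sensed from both ends. The indices $k,l$ refer to robots of either kind. Robot $k$ has neighbor set $\cN_k$ and degree $\nu_k$. The graph is \emph{complete bipartite} if all $\nd\nb$ links are present.

\subsection{Formations and gradient-based control laws}
Robot $k$ has position $p_k\in\RN^m$, $m\ge2$. We write $z_{kl}=p_l-p_k$, $d_{kl}=\norm{z_{kl}}$, and $g_{kl}=z_{kl}/d_{kl}$. A \emph{target} is a configuration $p^\star$ in which linked robots have distinct positions, and a star marks quantities evaluated there. Put
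\[
P_{kl}=g^\star_{kl}g_{kl}^{\star\top},\qquad P^\perp_{kl}=I-P_{kl}.
\]
Let $W_{kl}=P_{kl}$ if $k\in\cD$, and $W_{kl}=P_{kl}^\perp$ if $k\in\cB$. We consider closed loops
\begin{equation}\label{eq:law}
\dot p_k=\sum_{l\in\cN_k}f_k(z_{kl},z^\star_{kl}),
\end{equation}
where $f_k(\cdot,z^\star)$ is $C^1$ near $z^\star$, vanishes at $z^\star$, and satisfies
\begin{equation}\label{eq:stiff}
\frac{\partial f_k}{\partial z}(z^\star_{kl},z^\star_{kl})=s_k(d^\star_{kl})\,W_{kl}.
\end{equation}
The \emph{stiffness} $s_k:(0,\infty)\to(0,\infty)$ is a $C^1$ function that may differ from robot to robot. Condition \eqref{eq:stiff} is the first-order form of a gradient law that penalizes the length error, or the angle between $g_{kl}$ and $g_{kl}^\star$, non-degenerately and without a preferred direction in space.

The terms used in \cite{Chan} are
\begin{equation}\label{eq:standard}
f_i=\Kd(d_{ij}^2-d_{ij}^{\star2})z_{ij},\qquad f_j=\Kb(g_{ji}-g^\star_{ji}),
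\end{equation}
with $s_i(r)=2\Kd r^2$ and $s_j(r)=\Kb/r$. We call the laws \emph{matched} if there are constants $\Kd,\Kb>0$ such that
\[
s_i\equiv\Kd\quad(i\in\cD),\qquad s_j\equiv\Kb\quad(j\in\cB).
\]
One matched pair, used in \cite{Chen}, results from multiplying the terms in \eqref{eq:standard} by $1/(2d_{ij}^{\star2})$ and $d^\star_{ij}$, respectively. Another is
\begin{equation}\label{eq:hooke}
f_i=\Kd(z_{ij}-d_{ij}^\star g_{ij}),\qquad f_j=\Kb d^\star_{ij}(g_{ji}-g^\star_{ji}).
\end{equation}
It comes from the potentials $\frac12\Kd(d_{ij}-d^\star_{ij})^2$ and $\frac12\Kb d^\star_{ij}d_{ij}\norm{g_{ji}-g^\star_{ji}}^2$. The sensing requirements are those of \cite{Chan}. A distance robot works in its own unaligned frame, and a bearing robot measures no range; it only stores the constants $d^\star_{ij}$.

\subsection{Problem formulation}
With $x=p-p^\star$, the linearization of \eqref{eq:law} is
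\begin{equation}\label{eq:lin}
\dot x_k=\sum_{l\in\cN_k}s_k(d^\star_{kl})W_{kl}(x_l-x_k).
\end{equation}
A target is called \emph{stable} if \eqref{eq:lin} is Hurwitz modulo translations. Nearby solutions of \eqref{eq:law} then converge exponentially to a translate of $p^\star$. A target is called \emph{unstable} if \eqref{eq:lin} has an eigenvalue with positive real part. The unstable targets form an open set.

We ask i) whether some laws make every target in general position stable for every team size; ii) which laws and graphs do so; and iii) how far from the target the robots may start.

\section{THE MATCHED ROBOT SETUP}\label{sec:matched}

In this section the laws are matched. Write $K_k=\Kd$ for $k\in\cD$ and $K_k=\Kb$ for $k\in\cB$, and define
\begin{equation}\label{eq:center}
c=\frac{\sum_kx_k/K_k}{\sum_k1/K_k},\quad \xi_k=x_k-c,\quad V=\sum_k\frac{\norm{\xi_k}^2}{2K_k}.
\end{equation}
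The center $c$ is not conserved. However, $\sum_k\xi_k/K_k=0$, so $\dot V=\sum_k\xi_k^\top\dot x_k/K_k$. Along \eqref{eq:lin}, the link $ij$ contributes
\[
\xi_i^\top P_{ij}(\xi_j-\xi_i)+\xi_j^\top P^\perp_{ij}(\xi_i-\xi_j)
\]
to this sum. Since $P_{ij}+P^\perp_{ij}=I$, on any bipartite graph we obtain $\dot V=-\sum_{\text{links}}Q_{ij}(\xi)$, where
\begin{equation}\label{eq:Q}
Q_{ij}(\xi)=\norm{P_{ij}\xi_i}^2+\norm{P_{ij}^\perp\xi_j}^2-\xi_i^\top\xi_j .
\end{equation}
The cross term no longer depends on the shape. This is the effect of matching.

\subsection{Local stability on the complete bipartite graph}
Let $A_k=\sum_{l\in\cN_k}W_{kl}$, a positive semidefinite matrix.

\begin{proposition}[Matched Stability]\label{prop:matched}
Let $\cG$ be complete bipartite and let the laws be matched, with any $\Kd,\Kb>0$. A target is stable if and only if the null spaces of the $A_i$, $i\in\cD$, are independent and the null spaces of the $A_j$, $j\in\cB$, are independent. In particular, if $\nd\ge2$ and $\nb\ge m$, every target in general position is stable.
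\end{proposition}

\begin{IEEEproof}
The sum of $\xi_i^\top\xi_j$ over all links is the inner product of $\sum_{\cD}\xi_i$ and $\sum_{\cB}\xi_j=-(\Kb/\Kd)\sum_{\cD}\xi_i$. Hence
\begin{equation}\label{eq:key}
-\dot V=\sum_{i,j}Q_{ij}(\xi)=\sum_k\xi_k^\top A_k\xi_k+\frac{\Kb}{\Kd}\Big\lVert\sum_{i\in\cD}\xi_i\Big\rVert^2 .
\end{equation}
If this vanishes, then $A_k\xi_k=0$ for all $k$ and $\sum_\cD\xi_i=\sum_\cB\xi_j=0$. Independence gives $\xi=0$. Thus $V$ is a strict quadratic Lyapunov function modulo translations.

Conversely, take vectors $x_i$, $i\in\cD$, not all zero, with $A_ix_i=0$ and $\sum_ix_i=0$. Set $x_j=0$ on $\cB$. Then $P_{ij}x_i=0$ on every link, so \eqref{eq:lin} gives $\dot x_i=0$ and $\dot x_j=\Kb\sum_ix_i=0$. This is a null vector that is not a translation. The case of dependent null spaces on $\cB$ is symmetric.

Finally, let $\nd\ge2$, $\nb\ge m$, and let the target be in general position. The links of a distance robot span $\RN^m$, and a bearing robot has two non-parallel links. So every $A_k$ is positive definite.
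\end{IEEEproof}

\begin{remark}
Links between robots of the same kind may be added, with both ends running their matched law. Such a link adds $-\norm{W_{kl}(\xi_k-\xi_l)}^2$ to $\dot V$, so stability is preserved.
\end{remark}

\subsection{Local stability on sparse graphs}
For a target on the complete bipartite graph, define the \emph{angular spread} $\lambda$ and the \emph{harmonic length} $L$ by
\begin{equation}\label{eq:lambda}
\lambda=\min_k\frac{\lambda_{\min}(A_k)}{\nu_k},\qquad
\frac1L=\max_k\frac1{\nu_k}\sum_{l\in\cN_k}\frac1{d^\star_{kl}} .
\end{equation}
For $i\in\cD$ the matrix $A_i/\nu_i$ has trace one, so $\lambda\le1/2$. If $\lambda$ is bounded away from zero, logarithmically many links per robot suffice for that target.

\begin{proposition}[Random Links]\label{prop:sparse}
Let $\nd=\nb=N$, and fix a target with $\lambda>0$. Keep each link of the complete bipartite graph independently with probability $\Delta/N$, where $0<\Delta\le N$. With probability at least $1-2mNe^{-\lambda^2\Delta/20}$, the target is stable on the resulting graph for all matched laws.
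\end{proposition}

\begin{IEEEproof}
We use the matrix Bernstein inequality \cite[Theorem~1.4]{Tropp}. If $Z_e$ are independent, centered, symmetric $q\times q$ matrices with $\norm{Z_e}\le R$ and $\norm{\sum_e\mathbb EZ_e^2}\le v$, then
\[
\Pr\Big(\lambda_{\max}\Big(\sum_eZ_e\Big)\ge t\Big)\le q\exp\Big(\frac{-t^2/2}{v+Rt/3}\Big).
\]
Identify $Q_{ij}$ with its symmetric matrix. It has norm at most $3/2$ and is supported on the coordinates of $i$ and $j$. Let $\chi_{ij}$ indicate that the link is kept, and put $Z_{ij}=(\Delta/N-\chi_{ij})Q_{ij}$. We may take $q=2mN$, $R=3/2$, and $v=9\Delta/4$. For $t=\lambda\Delta/2$ we have $v+Rt/3\le5\Delta/2$, which gives the stated probability. Outside the exceptional event, \eqref{eq:key} yields
\[
\sum_{i,j}\chi_{ij}Q_{ij}(\xi)\ge(\lambda\Delta-t)\norm{\xi}^2=\tfrac12\lambda\Delta\norm{\xi}^2
\]
whenever $\sum_k\xi_k/K_k=0$. So $V$ is again a strict Lyapunov function, whatever the gains.
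\end{IEEEproof}

\section{THE GENERAL ROBOT SETUP}\label{sec:general}

We now allow arbitrary stiffness functions. Throughout this section, $\cG$ is connected and $\nd,\nb\ge2$. We test the laws on nearly co-linear targets, first to identify the graph and then to identify the stiffness.

\subsection{Nearly co-linear configurations}
Choose abscissae $X_k$, distinct on linked robots, and arbitrary heights $Y_k$. Consider the targets
\begin{equation}\label{eq:flat}
p^\star_k(\varepsilon)=(X_k,\varepsilon Y_k,0,\dots,0).
\end{equation}
For $l\in\cN_k$, define weights and slopes by
\begin{align*}
w_{kl}&=s_k(|X_l-X_k|), & \pi_{kl}&=\frac{w_{kl}}{\sum_{l'\in\cN_k}w_{kl'}},\\
t_{kl}&=\frac{Y_l-Y_k}{X_l-X_k}, & \bar t_k&=\sum_{l\in\cN_k}\pi_{kl}t_{kl}.
\end{align*}
Let $F\in\RN^{\cD\times\cB}$ and $H\in\RN^{\cB\times\cD}$ have the entries
\[
F_{ij}=w_{ij}(t_{ij}-\bar t_i),\qquad H_{ji}=w_{ji}(t_{ji}-\bar t_j)
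\]
on links, and zero elsewhere. At $\varepsilon=0$, the linearized distance robots move only along the line and the bearing robots only across it. The matrices $F$ and $H$ govern the slow motion in the two blocked directions.

\begin{lemma}\label{lem:flat}
If $\mu\neq0$ and $-\mu^2$ is an eigenvalue of $FH$, then \eqref{eq:lin} at the target \eqref{eq:flat} has an eigenvalue $\varepsilon\mu+o(\varepsilon)$ as $\varepsilon\to0^+$. Consequently, if no target is unstable, then
\begin{equation}\label{eq:test}
\operatorname{spec}(FH)\subset[0,\infty)\quad\text{for all admissible }X,Y .
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:flat}. Since $FH$ and $HF$ have the same nonzero eigenvalues, every consequence of \eqref{eq:test} also holds with $\cD$ and $\cB$ exchanged.

\subsection{Characterization of the graph}

\begin{lemma}\label{lem:equal}
Assume \eqref{eq:test}. Fix $j_0\in\cB$ and numbers $r_j>0$, $j\in\cB$. Then
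\begin{equation}\label{eq:alpha}
s_i(r_{j_0})\Big(1-\frac{s_i(r_{j_0})}{\sum_{j\in\cN_i}s_i(r_j)}\Big)
\end{equation}
has the same value for all $i\in\cN_{j_0}$.
\end{lemma}

\begin{IEEEproof}
Pick $i_1\in\cN_{j_0}$. Set $X_j=r_j$ on $\cB$, $X_{i_1}=\eta$ with $|\eta|$ small, and $X_i=0$ on the rest of $\cD$. Let $Y_{j_0}=1$ and let all other heights vanish. The only nonzero slopes are $t_i=1/(r_{j_0}-X_i)$, on the links $ij_0$. So only row $j_0$ of $H$ can be nonzero, and $F_{ij_0}=\alpha_it_i$ with $\alpha_i=w_{ij_0}(1-\pi_{ij_0})$. Because $t_i=1/r_{j_0}$ for $i\neq i_1$,
\[
\operatorname{trace}(FH)=w_{j_0i_1}\Big(t_{i_1}-\frac1{r_{j_0}}\Big)\Big(\alpha_{i_1}t_{i_1}-\sum_i\pi_{j_0i}\alpha_it_i\Big),
\]
where the sum runs over $\cN_{j_0}$. The trace is nonnegative, while the first bracket changes sign at $\eta=0$. By continuity, the second bracket vanishes at $\eta=0$. There $\alpha_i$ equals \eqref{eq:alpha}, and we obtain $\alpha_{i_1}=\sum_i\pi_{j_0i}\alpha_i$. The right-hand side does not depend on the choice of $i_1$.
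\end{IEEEproof}

\begin{proposition}[Admissible Graphs]\label{prop:graph}
Under \eqref{eq:test}, the graph $\cG$ is complete bipartite, and robots of the same kind have the same stiffness function.
\end{proposition}

\begin{IEEEproof}
Take all $r_j=r$ in Lemma~\ref{lem:equal}. By connectedness and symmetry, there are functions $a,b$ such that
\begin{equation}\label{eq:ab}
s_i(r)\Big(1-\frac1{\nu_i}\Big)=a(r),\qquad s_j(r)\Big(1-\frac1{\nu_j}\Big)=b(r)
\end{equation}
for all $i\in\cD$ and $j\in\cB$. Some robot of each kind has degree at least two, so $a,b>0$. If $\cG$ is complete bipartite, \eqref{eq:ab} gives the second claim.

Suppose that $\cG$ is not complete bipartite. A shortest path between unlinked robots of opposite kinds contains a path $j_1,i_1,j_2,i_2$ in which $j_1\in\cB$ and $i_2\in\cD$ are not linked. Apply Lemma~\ref{lem:equal} with $j_0=j_2$. The value \eqref{eq:alpha} for $i_2$ does not involve $r_{j_1}$, whereas the value for $i_1$ is strictly increasing in $s_{i_1}(r_{j_1})$. Thus $s_{i_1}$ is constant. Symmetrically, $s_{j_2}$ is constant. By \eqref{eq:ab}, the functions $a$, $b$, and all $s_k$ are constant.

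Now give $i_1,j_1,i_2,j_2$ the coordinates $(X,Y)$ equal to
\[
(1,0),\quad(1+\eta,\eta),\quad(2,0),\quad(2+\eta,-\eta).
\]
Place the other robots at height zero and at distinct integer abscissae larger than two. Then $t_{i_1j_1}=1$ and $t_{i_2j_2}=-1$, and all other slopes tend to zero as $\eta\to0^+$. The limit of $FH$ still has its spectrum in $[0,\infty)$. In the limit, $F$ has only the nonzero rows $i_1,i_2$, and $H$ has only the nonzero rows $j_1,j_2$. So the spectrum of $FH$ contains that of
\[
\begin{bmatrix}a&-f\\0&-a\end{bmatrix}\begin{bmatrix}b&0\\h&-b\end{bmatrix},\qquad f=\frac{s_{i_1}}{\nu_{i_1}},\quad h=\frac{s_{j_2}}{\nu_{j_2}} .
\]
This matrix has determinant $a^2b^2$ and trace $2ab-fh<2ab$. But two nonnegative numbers with product $a^2b^2$ have sum at least $2ab$, a contradiction.
\end{IEEEproof}

\subsection{Characterization of the stiffness}
The remaining freedom is removed by a functional equation, which is solved in Appendix~\ref{app:fe}.

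\begin{lemma}\label{lem:fe}
Let $\rho,\sigma$ be positive, even $C^1$ functions on $\RN\setminus\{0\}$. Write $\rho_i=\rho(r_i)$, $\sigma_i=\sigma(r_i)$, and $\sigma_i'=\sigma'(r_i)$. Suppose that, for some $M_1,M_2>0$ and all nonzero $r_1,r_2$,
\begin{equation}\label{eq:fe}
(r_1\rho_1-r_2\rho_2)\sum_{i=1}^2\frac{\sigma_i'}{M_i}=(\rho_2-\rho_1)\sum_{i=1}^2\frac{\sigma_i}{M_i}.
\end{equation}
Suppose the same with $\rho$ and $\sigma$ exchanged, possibly with other positive constants. Then $\rho$ and $\sigma$ are constant.
\end{lemma}

\begin{proposition}[Admissible Laws]\label{prop:laws}
Under \eqref{eq:test}, the laws are matched.
\end{proposition}

\begin{IEEEproof}
By Proposition~\ref{prop:graph}, $\cG$ is complete bipartite, and we may define $\rho(r)=1/s_i(|r|)$ for $i\in\cD$ and $\sigma(r)=1/s_j(|r|)$ for $j\in\cB$.

Split $\cD$ into two groups of sizes $M_1,M_2\ge1$, placed at height zero and at distinct nonzero abscissae $r_1,r_2$. Split $\cB$ into groups of sizes $N_1,N_2\ge1$, placed at $(y_1,Y_1)$ and $(y_2,Y_2)$, with $y_1,y_2$ near zero. Robots of the same kind are not linked, so they may coincide. Until the end of the proof, $i,j\in\{1,2\}$ label the groups. Define
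\begin{equation}\label{eq:albe}
\frac1{\alpha_i}=\sum_{j=1}^2\frac{\rho(r_i-y_j)}{N_j},\qquad
\frac1{\beta_j}=\sum_{i=1}^2\frac{\sigma(r_i-y_j)}{M_i}.
\end{equation}
For vectors $h,v$ that are constant on groups,
\begin{align*}
(Fh)_i&=\alpha_i(t_{i1}-t_{i2})(h_1-h_2),\\
(Hv)_j&=\beta_j(t_{1j}-t_{2j})(v_1-v_2),
\end{align*}
where $t_{ij}=Y_j/(y_j-r_i)$. Passing to such vectors modulo constants shows that $FH$ has the eigenvalue $\ell_1\ell_2$, where
\begin{equation}\label{eq:ell}
\begin{aligned}
\ell_1&=\alpha_1(t_{11}-t_{12})-\alpha_2(t_{21}-t_{22}),\\
\ell_2&=\beta_1(t_{11}-t_{21})-\beta_2(t_{12}-t_{22}).
\end{aligned}
\end{equation}
Substitute $Y_j=(-1)^{j+1}(y_j-r_1)(y_j-r_2)u_j$, with $u\in\RN^2$ arbitrary. Then
\[
\ell_1=\sum_j\Lambda_ju_j,\qquad \ell_2=(r_1-r_2)\sum_j\beta_ju_j,
\]
where $\Lambda_j=\alpha_2r_1-\alpha_1r_2+(\alpha_1-\alpha_2)y_j$. Two linear forms with a nonnegative product are linearly dependent. Hence \eqref{eq:test} gives $\Lambda_1/\beta_1=\Lambda_2/\beta_2$. For $y_1=0$ and $y_2=y\neq0$, this reads
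\[
(\alpha_2r_1-\alpha_1r_2)\frac{\beta_2^{-1}-\beta_1^{-1}}{y}+\frac{\alpha_1-\alpha_2}{\beta_2}=0 .
\]
As $y\to0$, the difference quotient tends to $-\sum_i\sigma_i'/M_i$, and $\alpha_i$ tends to $N_1N_2/(\nb\rho_i)$. The limit is \eqref{eq:fe}, which is also trivially true for $r_1=r_2$. Exchanging $\cD$ and $\cB$ gives the second hypothesis of Lemma~\ref{lem:fe}. So $\rho$ and $\sigma$ are constant.
\end{IEEEproof}

We can now answer questions i) and ii).

\begin{theorem}[Classification]\label{thm:main}
Let $m\ge2$, $\nd\ge2$, and $\nb\ge m$. Let $\cG$ be a connected bipartite graph, and let the laws have the form \eqref{eq:law}--\eqref{eq:stiff}. The following are equivalent:
\begin{enumerate}
\item every target in general position is stable;
\item no target is unstable;
\item $\cG$ is complete bipartite and the laws are matched.
\end{enumerate}
If 3) fails, a nonempty open set of targets is unstable. This last statement only requires $\nd,\nb\ge2$.
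\end{theorem}

\begin{IEEEproof}
The unstable targets form an open set and the targets in general position are dense, so 1) implies 2). Lemma~\ref{lem:flat} and Propositions~\ref{prop:graph} and~\ref{prop:laws} show that 2) implies 3) whenever $\nd,\nb\ge2$. Proposition~\ref{prop:matched} shows that 3) implies 1).
\end{IEEEproof}

\begin{remark}
If a bearing term depends only on $g_{ji}$ and $g^\star_{ji}$, then its stiffness is proportional to $1/r$, by scaling. Theorem~\ref{thm:main} shows that no distance potential and no graph can compensate for this. Within the class \eqref{eq:law}--\eqref{eq:stiff}, stability of all shapes requires the bearing robots to use the desired lengths, although they never measure a length.
\end{remark}

\section{THE REGION OF ATTRACTION}\label{sec:region}

We turn to question iii), for the pair \eqref{eq:hooke} on the complete bipartite graph. With $\delta_{ij}=x_j-x_i$ and $\gamma_{ij}=d^\star_{ij}(g_{ij}-g^\star_{ij})$, the nonlinear closed loop is
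\begin{equation}\label{eq:nl}
\dot x_i=\Kd\sum_{j\in\cB}(\delta_{ij}-\gamma_{ij}),\qquad \dot x_j=-\Kb\sum_{i\in\cD}\gamma_{ij}.
\end{equation}
We do not exclude collisions. When $z_{ij}=0$, the vector $g_{ij}=-g_{ji}$ may be any point of the closed unit ball. A \emph{solution} is a locally absolutely continuous function that satisfies \eqref{eq:nl} almost everywhere with this convention. Filippov solutions \cite{Filippov} are included. They exist for all $t\ge0$ because the right-hand side grows at most linearly. The results below apply to every solution.

\subsection{Teams of arbitrary size}
The linearization error has a quadratic bound that holds everywhere; see Appendix~\ref{app:rem}.

\begin{lemma}\label{lem:rem}
The vector $e_{ij}=\gamma_{ij}-P^\perp_{ij}\delta_{ij}$ satisfies $\norm{e_{ij}}\le\frac52\norm{\delta_{ij}}^2/d^\star_{ij}$.
\end{lemma}

\begin{theorem}[Uniform Region of Attraction]\label{thm:basin}
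Consider \eqref{eq:nl} with the averaging gains $\Kd=1/\nb$ and $\Kb=1/\nd$. Let $\lambda,L$ be given by \eqref{eq:lambda}, and assume $\lambda>0$. Put $y=\max_k\norm{\xi_k}$, with $\xi$ as in \eqref{eq:center}. If $y(0)\le\lambda^2L/50$, then
\[
y(t)\le\frac{12}{\lambda}\,e^{-\lambda t/2}\,y(0)\qquad(t\ge0),
\]
and $p(t)$ converges to a translate of $p^\star$.
\end{theorem}

\begin{IEEEproof}
Let $\langle\cdot\rangle$ denote the mean over all links, and put $u=\langle\norm{\xi_i}^2+\norm{\xi_j}^2\rangle^{1/2}$. Then $u^2=2V/(\nd\nb)$, $u\le\sqrt2\,y$, and
\begin{equation}\label{eq:harm}
\big\langle(\norm{\xi_i}^2+\norm{\xi_j}^2)/d_{ij}^\star\big\rangle\le u^2/L .
\end{equation}
We work on the maximal initial time interval on which $y<\lambda L/20$.

Since $\delta_{ij}-\gamma_{ij}=P_{ij}\delta_{ij}-e_{ij}$, the computation leading to \eqref{eq:Q} gives
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}u^2=-\langle Q_{ij}(\xi)\rangle-\langle e_{ij}^\top(\xi_i+\xi_j)\rangle .
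\]
By \eqref{eq:key}, $\langle Q_{ij}(\xi)\rangle\ge\lambda u^2$. Also $\norm{\delta_{ij}}\le2y$ and $\norm{\delta_{ij}}\norm{\xi_i+\xi_j}\le\norm{\xi_i}^2+\norm{\xi_j}^2$. Lemma~\ref{lem:rem} and \eqref{eq:harm} therefore bound the last mean in absolute value by $5yu^2/L\le\lambda u^2/4$. It follows that
\begin{equation}\label{eq:u}
u(t)\le\sqrt2\,y(0)\,e^{-3\lambda t/4}.
\end{equation}

Next, $c=\frac12\langle x_i+x_j\rangle$, so
\[
\dot c=\tfrac12\langle(P_{ij}-P^\perp_{ij})\delta_{ij}\rangle-\langle e_{ij}\rangle .
\]
Thus $\norm{\dot c}\le u/\sqrt2+5u^2/L\le u$, where we used $5u/L\le\sqrt2\lambda/4$ and $\lambda\le1/2$. With the convention $e_{ji}=e_{ij}$, each robot obeys
\[
\dot\xi_k=-\frac{A_k}{\nu_k}\xi_k+\frac1{\nu_k}\sum_{l\in\cN_k}(W_{kl}\xi_l-e_{kl})-\dot c .
\]
The mean of the $W_{kl}\xi_l$ has norm at most $u$. The mean of the $e_{kl}$ has norm at most $10y^2/L\le\lambda y/2$. Taking a robot that attains the maximum in $y$, we get $\dot y\le-\lambda y/2+2u$ almost everywhere. With $\theta=e^{-\lambda t/4}$, integration using \eqref{eq:u} yields
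\begin{equation}\label{eq:y}
y(t)\le y(0)\,\theta^2\Big(1+\frac{8\sqrt2}{\lambda}(1-\theta)\Big).
\end{equation}
As $\theta^2(1-\theta)\le4/27$ and $1\le1/(2\lambda)$, this is at most $2.2\,y(0)/\lambda\le0.044\,\lambda L$. Hence $y$ never reaches $\lambda L/20$, and \eqref{eq:y} holds for all $t\ge0$. It implies the stated estimate. Finally, $\dot c$ is integrable by \eqref{eq:u}, so $c$ converges.
\end{IEEEproof}

The relevant length is a harmonic mean and not the shortest link. In a large, evenly filled formation it is proportional to the diameter; see Section~\ref{sec:example}.

\subsection{Teams with one distance robot}

\begin{theorem}[Global Convergence]\label{thm:global}
Let $\cD=\{1\}$, let the bearings $g^\star_{1j}$, $j\in\cB$, be linearly independent, and let $\Kb>\nb\Kd$. Then every solution of \eqref{eq:nl} converges to a translate of the target.
\end{theorem}

\begin{IEEEproof}
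Drop the index $1$, rescale time so that $\Kd=1$, and write $\kappa>\nb$ for the gain ratio. With $S=\sum_j\delta_j$, the link dynamics is $\dot\delta_j=-\kappa\gamma_j+\sum_l\gamma_l-S$. Define
\[
\Psi(\delta)=\sum_jd_j^\star\big(\norm{z_j}-g_j^{\star\top}z_j\big)+\frac{\norm S^2}{2(\kappa-\nb)},
\]
where $z_j=z_j^\star+\delta_j$. This function is continuous, convex, and nonnegative. If it vanishes, each $\delta_j$ is parallel to $g_j^\star$ and $S=0$, so $\delta=0$.

The vector $\zeta$ with blocks $\zeta_j=\gamma_j+S/(\kappa-\nb)$ is a subgradient of $\Psi$ at $\delta$, also at a collision. The link dynamics equals $\dot\delta=-\Gamma\zeta$, where $\Gamma=(\kappa I-\mathbf 1\mathbf 1^\top)\otimes I$ is positive definite. By convexity and $\Psi(0)=0$,
\[
\tfrac12\tfrac{\mathrm d}{\mathrm dt}\,\delta^\top\Gamma^{-1}\delta=-\delta^\top\zeta\le-\Psi(\delta)
\]
almost everywhere. Hence $\delta\to0$. The null space of $A_j$ is spanned by $g_j^\star$, so the target is stable by Proposition~\ref{prop:matched}. The velocities therefore decay exponentially from some time on, and the positions converge.
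\end{IEEEproof}

For the (\textbf{1D2B}) setup of \cite{Chan}, with one distance and two bearing robots, the condition is $\Kb>2\Kd$. Under the pair \eqref{eq:hooke}, it excludes moving formations for all non-degenerate triangles of every size.

\begin{remark}\label{rem:flip}
Theorem~\ref{thm:global} does not extend to all shapes when $\nd\ge2$. Take a planar target in general position with $\nb=2$, such that the line through the bearing robots contains the centroid of the distance robots. Reflection in this line preserves all $d_{ij}^\star$ and all sums $\sum_iz^\star_{ij}$. The closed loop given by \eqref{eq:law} and \eqref{eq:hooke} depends on the target only through these data. By Proposition~\ref{prop:matched}, the reflected shape is therefore attractive as well.
\end{remark}

\section{NUMERICAL EXAMPLE}\label{sec:example}

Both examples are planar and are computed by hand from the formulas above.

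\subsection{A (\textbf{2D2B}) formation}
Place the distance robots at $(0,0)$ and $(1,0)$ and the bearing robots at $(2,0)$ and $(3,\varepsilon)$, with all four links present. The slopes are $t_{11}=t_{21}=0$, $t_{12}=1/3$, and $t_{22}=1/2$. For the laws \eqref{eq:standard}, equation \eqref{eq:albe} gives $\alpha_1=72\Kd/13$, $\alpha_2=8\Kd/5$, and $\beta_2=\Kb/5$. By \eqref{eq:ell},
\[
\ell_1\ell_2=-\frac{68\Kd}{65}\cdot\frac{\Kb}{30}=-\frac{34}{975}\Kd\Kb .
\]
Lemma~\ref{lem:flat} gives an eigenvalue $\varepsilon\sqrt{34\Kd\Kb/975}+o(\varepsilon)$. For any fixed gains, this target is thus unstable when $\varepsilon>0$ is small.

For $\varepsilon\neq0$, only the robot at $(2,0)$ has a singular matrix $A_k$. Under matched laws the same target is therefore stable for every $\varepsilon\neq0$ and all gains, by Proposition~\ref{prop:matched}.

\subsection{A checkerboard formation}
Place $q^2$ robots on a $q\times q$ unit grid, with $q\ge4$ even. Assign the two kinds in a checkerboard pattern and use the complete bipartite graph.

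The positions of either kind have coordinate variances $(q^2-1)/12$ and covariance $\pm1/4$. Their variance in any direction is thus at least $(q^2-4)/12$. Since $d_{ij}^{\star2}\le2(q-1)^2$, we get $\lambda\ge1/24$. At most $8r$ grid points lie at maximum-norm distance $r$ from a given one, so $L\ge q/16$.

For the pair \eqref{eq:hooke} with averaging gains, Theorem~\ref{thm:basin} gives a rate of at least $1/48$ for every $q$. The permitted initial error of each robot is at least proportional to $q$. The constant is very conservative, but for large $q$ this error exceeds any fixed multiple of the grid spacing.

\section{CONCLUSIONS \& FUTURE WORK}\label{sec:concl}

Distance and bearing robots can share a formation using gradient laws fixed before deployment. Within the class \eqref{eq:law}--\eqref{eq:stiff}, with $\nd\ge2$ and $\nb\ge m$, all shapes in general position are locally exponentially stable exactly when the graph is complete bipartite and the stiffness is constant for each kind of robot. The reason is that the two projections on a link then add up to the identity. In every other case some nearly co-linear shapes are unstable.

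Two questions remain. Remark~\ref{rem:flip} shows that reflected shapes can attract, and it is natural to ask whether the signed constraints suggested in \cite{Chan} can remove them without changing the matched linearization. It would also be useful to extend Theorem~\ref{thm:basin} to the sparse graphs of Proposition~\ref{prop:sparse}.

\appendices

\section{Proof of Lemma~\ref{lem:flat}}\label{app:flat}

The argument is the usual first-order reduction at a semisimple eigenvalue \cite[Ch.~II]{Kato}, which we write out. Displacements in the plane of the target form an invariant subspace of \eqref{eq:lin}. Write them as $x_k=(h_k,v_k)$. Up to $O(\varepsilon^2)$, the stiffness values are $w_{kl}$ and
\[
P_{ij}=\begin{bmatrix}1&\varepsilon t_{ij}\\\varepsilon t_{ij}&0\end{bmatrix},\qquad
P^\perp_{ij}=\begin{bmatrix}0&-\varepsilon t_{ij}\\-\varepsilon t_{ij}&1\end{bmatrix}.
\]
Hence, with sums over neighbors and error terms linear in $x$,
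\begin{align*}
\dot h_i&=\textstyle\sum_jw_{ij}(h_j-h_i)+O(\varepsilon),\\
\dot v_j&=\textstyle\sum_iw_{ji}(v_i-v_j)+O(\varepsilon),\\
\dot v_i&=\textstyle\varepsilon\sum_jw_{ij}t_{ij}(h_j-h_i)+O(\varepsilon^2),\\
\dot h_j&=\textstyle-\varepsilon\sum_iw_{ji}t_{ji}(v_i-v_j)+O(\varepsilon^2).
\end{align*}
Take as the first $n$ coordinates $h_i-\sum_j\pi_{ij}h_j$ and $v_j-\sum_i\pi_{ji}v_i$. Take as the last $n$ coordinates $(v_i)_{i\in\cD}$ and $(h_j)_{j\in\cB}$. The system matrix becomes
\[
J=\begin{bmatrix}-\Omega+O(\varepsilon)&O(\varepsilon)\\O(\varepsilon)&\varepsilon T+O(\varepsilon^2)\end{bmatrix},\quad
T=\begin{bmatrix}0&F\\-H&0\end{bmatrix},
\]
where $\Omega$ is diagonal with positive entries $\sum_lw_{kl}$. Dividing the last $n$ rows by $\varepsilon$ shows that
\[
\varepsilon^{-n}\det(\varepsilon\mu I-J)\to\det\Omega\,\det(\mu I-T),
\]
locally uniformly in $\mu\in\mathbb C$. By Hurwitz's theorem on zeros of analytic functions, each eigenvalue $\mu$ of $T$ gives an eigenvalue $\varepsilon\mu+o(\varepsilon)$ of $J$.

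If $FHv=-\mu^2v$ with $\mu\neq0$ and $v\neq0$, then $(v,-Hv/\mu)$ is an eigenvector of $T$ for $\mu$. Finally, every complex number outside $[0,\infty)$ equals $-\mu^2$ for some $\mu$ with positive real part. This proves \eqref{eq:test}. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:fe}}\label{app:fe}

Replacing $r_2$ by $-r_2$ leaves the right-hand side of \eqref{eq:fe} unchanged and reverses the signs of $r_2\rho_2$ and $\sigma_2'$. Subtracting the two equations gives
\[
r_1\rho_1\sigma_2'/M_2=r_2\rho_2\sigma_1'/M_1 .
\]
Fixing $r_2$, and then arguing symmetrically, we find constants $c_1,c_2$ with
\begin{equation}\label{eq:ode}
\sigma'(r)=c_1r\rho(r),\qquad \rho'(r)=c_2r\sigma(r).
\end{equation}
If $c_1=0$, then $\sigma$ is constant, and \eqref{eq:fe} forces $\rho$ to be constant. The case $c_2=0$ is symmetric.

Suppose that $C=c_1c_2\neq0$. Divide \eqref{eq:fe} by $r_1-r_2$ and let $r_1\to r_2=r$. This gives $(\rho+r\rho')\sigma'=-\rho'\sigma$. By \eqref{eq:ode}, the function $U=\rho\sigma>0$ therefore satisfies
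\[
U'=-r\rho'\sigma'=-Cr^3U .
\]
Also by \eqref{eq:ode}, $U'=r(c_1\rho^2+c_2\sigma^2)$. Hence $c_1\rho^2+c_2\sigma^2=-Cr^2U$. Differentiating this identity yields
\[
4CrU=-2CrU+C^2r^5U .
\]
So $Cr^4=6$ for every $r>0$, which is impossible. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:rem}}\label{app:rem}

Drop the indices and scale so that $d^\star=1$. If $z=0$, then $\norm\delta=1$, $P^\perp\delta=0$, and $\norm\gamma\le2$, so the bound holds. Otherwise write $z=rg$ with $r>0$, and put $\phi=1-g^\top g^\star\ge0$. Then
\begin{align*}
P^\perp\delta-\gamma&=(r-1)(g-g^\star)+r\phi\,g^\star,\\
\norm\delta^2&=(r-1)^2+2r\phi .
\end{align*}
The second identity gives $|r-1|\le\norm\delta$ and $r\phi\le\frac12\norm\delta^2$. Moreover, $\norm{g-g^\star}\le|r-1|+\norm\delta\le2\norm\delta$. Inserting these bounds in the first identity gives $\norm{\gamma-P^\perp\delta}\le\frac52\norm\delta^2$. \hfill$\blacksquare$

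\end{document}
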